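\documentclass[12pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\algo}{\mathbb{A}}
\newcommand{\rp}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}

\title{(Un)learnability of Collective Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choices of a rational agent from subsets of $N$ alternatives can be learned from $O(N)$ examples. Kalai conjectured in 2001 that a genuine aggregation of individual choices in a large society is never learnable from polynomially many examples. The strongest previous result covers rules that are at once neutral, monotone and symmetric, in societies of at least exponential size. We prove the conjecture for rules that aggregate the individual choices from each subset, under three formal readings of ``genuine''. First, the outcome of any learnable rule, on subsets of any large fixed size, is predicted with vanishing error by polynomially many individuals. Second, a learnable rule that is neutral and monotone has an exactly decisive coalition of polynomial size, however large the society. Third, an anonymous Pareto optimal rule is learnable if and only if the society has polynomial size. Our setting resembles Muandet's treatment of learning across environments as a choice problem. For the second result, we show that an analogue of the contraction of decisive sets behind his impossibility theorem works, down to polynomial size, when rationality is weakened to learnability.
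\end{abstract}

\section{Introduction}

Many decisions combine the choices of several parties. A committee picks a candidate from a shortlist, and a server picks a model after each client has named its best one. The shortlist varies from one occasion to the next, so the procedure defines a \emph{choice function} on all possible shortlists. If this function maximizes a fixed ranking of the $N$ alternatives, an observer can learn it from $O(N)$ past decisions \citep{Kalai03}.

Collective procedures rarely have this form. \citet{Muandet22} represents a learning algorithm as a choice correspondence on a hypothesis space, built from the risks in $n$ environments. He proves, under three further axioms, that an algorithm which is internally consistent across sub-classes must minimize the risk of a single environment. The proof follows \citet{Arrow50} and \citet{Sen17}: decisiveness spreads from one comparison to all, and a decisive set can be contracted until one environment remains.

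An observer needs much less than consistency, since it is enough that past decisions predict future ones. This leads to the question of this paper: \emph{can a large society combine the choices of its members so that its own choices remain learnable?} \citet{Kalai01} conjectured that it cannot: ``classes of choice functions that represent a genuine aggregation of individual choices in a large society are never learnable.''

To our knowledge, the best result towards the conjecture is due to \citet{KM15}. If a rule is neutral, monotone, Pareto optimal and invariant under a transitive group of permutations of the voters, and the society is large enough, then the rule produces \emph{every} choice function. Such a conclusion requires exponentially many voters, and it fails for simple rules in which power is widely shared (Section~\ref{sec:possibility}). Ruling out learnability in general needs a different argument.

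\subsection{Our Contributions}

We keep Muandet's terminology, and we replace internal consistency by a bound $d$ on the dimension that governs learnability. Theorem~\ref{thm:decisive} is an analogue of his contraction of decisive sets. The conjecture as quoted is stated in words. We read ``aggregation of individual choices'' as \citet{KM15} do: the collective choice from a set depends on the individual choices from that set. The formal readings of ``genuine'' are ours (Definition~\ref{def:genuine}), and we prove the conjecture under each of them.

\begin{itemize}
\item With no further axiom, a learnable rule is approximately a function of the votes of polynomially many environments (Theorem~\ref{thm:junta}).
\item A learnable rule that is neutral and monotone has an exactly decisive set of polynomial size (Theorem~\ref{thm:decisive}). No symmetry among the environments and no bound on their influence or number is assumed.
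\item An anonymous Pareto optimal rule is learnable if and only if $n$ is polynomial in $N$. The same holds for neutral rules with a transitive symmetry group (Theorem~\ref{thm:symmetric}). This identifies how large a ``large society'' has to be.
\item The conclusion of Kalai and Mossel that every choice function occurs holds for all neutral rules with small influences, without monotonicity or symmetry (Theorem~\ref{thm:all}).
\end{itemize}

Section~\ref{sec:choice} describes the model, and Section~\ref{sec:tools} develops three tools. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:possibility} examines their assumptions, Section~\ref{sec:implications} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Aggregated Choice}
\label{sec:choice}

\subsection{Risk Profiles and Votes}

Let $H$ be a set of $N\ge2$ hypotheses, or alternatives. A \emph{menu} is a non-empty subset $S\subseteq H$. A \emph{choice function} selects one element from every menu. There are $n$ environments, or voters, indexed by $[n]=\{1,\dots,n\}$. A \emph{risk profile} is a tuple $\rp=(r_1,\dots,r_n)$ of injective functions $r_i:H\to\mathbb{R}$. The \emph{vote} of environment $i$ on $S$ is its risk minimizer $x_i^S=\arg\min_{h\in S}r_i(h)$, and we write $x^S=(x_1^S,\dots,x_n^S)$.

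\begin{definition}\label{def:rule}
An aggregation rule $F$ consists of a map $F_S:S^n\to S$ for each menu $S$. It assigns to $\rp$ the choice function $\algo_\rp(S)=F_S(x^S)$. The class of all choice functions so obtained is denoted by $\mathcal{C}(F)$.
\end{definition}

\citet{KM15} call this dependence on votes alone \emph{Independence of Rejected Alternatives}. The maps for different menus need not be related.

\subsection{Learnability}

\begin{definition}
Menus $S_1,\dots,S_u$ are shattered if there are $y_j\in S_j$ such that, for every $B\subseteq[u]$, some $c\in\mathcal{C}(F)$ satisfies $c(S_j)=y_j$ exactly for $j\in B$. The dimension $d=d(F)$ is the largest number of shattered menus. A sequence of rules, one for each $N$ and with $n=n(N)$ environments, is learnable if $d$ is bounded by a polynomial in $N$.
\end{definition}

This is the P-dimension, or graph dimension. It is polynomial exactly when polynomially many examples $(S,c(S))$ suffice for distribution-free PAC learning \citep{Natarajan89,Kalai03}. The votes depend only on $n$ rankings, so $|\mathcal{C}(F)|\le(N!)^n$ and
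\begin{equation}\label{eq:upper}
d\le nN\log_2N .
\end{equation}

\section{Learnable Rules}
\label{sec:tools}

Internal consistency ties together the choices from two nested menus. A bound on the dimension ties together the choices from any $d+1$ menus. This section turns that weaker constraint into inequalities.

\subsection{Private Votes}

Fix a profile and a threshold $\theta$. Environment $i$ is \emph{deep} at $S$ if $r_i(h)>\theta$ for all $h\in S$. Given a list of menus $S_1,\dots,S_u$, it is \emph{private} to $S_j$ if it is deep at $S_j$ and at no $S_l$ with $l\ne j$. The menu $S_j$ is \emph{critical} if $F_{S_j}(x^{S_j})$ can be changed by altering only the votes of environments private to $S_j$.

\begin{lemma}\label{lem:private}
For every profile, threshold and list, at most $d$ menus are critical.
\end{lemma}

\begin{proof}
Let $i$ be private to $S_j$. By permuting the values of $r_i$ on $S_j$ we can make $i$ cast any vote on $S_j$. On each other menu of the list, the minimizer of $r_i$ has risk at most $\theta$, and it is unaffected because all the permuted values exceed $\theta$. No environment is private to two menus. We can therefore change the outcome on any subset of the critical menus while preserving it on the rest. Thus the critical menus are shattered, with $y_j=\algo_\rp(S_j)$.
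\end{proof}

We will apply the lemma to random profiles, using the following observation. Let the risks of some hypotheses be independent and uniform on $[0,1]$. Conditionally on which of them exceed $\theta$, the ranking of those that do is uniform. In particular, being deep at a menu, or private to it, is independent of the vote cast on that menu.

\subsection{Distant Menus}

Give $[k]^t$ the uniform measure, where $k\ge2$. Write $f=\sum_{U\subseteq[t]}f^{=U}$ for the orthogonal Efron--Stein decomposition, and let $T_\rho f=\sum_U\rho^{|U|}f^{=U}$; see \citet[Ch.~8]{ODonnell14}. We use the hypercontractive inequality
\begin{equation}\label{eq:hyper}
\|T_\rho f\|_2\le\|f\|_{1+\rho^{4\alpha_k}}\quad(0<\rho<1),\qquad
\alpha_2=\frac12,\quad\alpha_k=\frac{1-2/k}{\ln(k-1)}\quad(k\ge3).
\end{equation}
It follows by duality and tensorization from \citet[Theorems~3.5 and~A.1]{DS96}. Note that $\alpha_k\ge1/(3\ln k)$. Throughout, we set
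\[
\gamma_k=\frac1{8\ln k}<\frac12 .
\]

\begin{lemma}\label{lem:distant}
Let $|S|=|S'|=k\ge2$ and $|S\cap S'|\le k/2$. Let $x$ and $x'$ be the votes on $S$ and $S'$ of $t$ environments with independent uniform rankings of $S\cup S'$. For all $A\subseteq S^t$ and $A'\subseteq(S')^t$,
\[
\Prob[x\in A,\ x'\in A']\le\big(\Prob[x\in A]\,\Prob[x'\in A']\big)^{(1+\gamma_k)/2}.
\]
\end{lemma}

\begin{proof}
First let $t=1$, and let $f$ and $f'$ have mean zero on $S$ and $S'$. Condition on the best element of $S\cup S'$. If it lies outside $S\cap S'$, then one vote is determined and the other is uniform, so the contribution to $\E f(x)f'(x')$ vanishes. Hence
\[
\E f(x)f'(x')=\frac1{|S\cup S'|}\sum_{h\in S\cap S'}f(h)f'(h)\le\frac23\|f\|_2\|f'\|_2 .
\]
The conditional expectation operator thus fixes constants and maps mean-zero functions to mean-zero functions with norm at most $2/3$. Taking its $t$-th tensor power gives, for arbitrary $f,f'$ and $\rho=\sqrt{2/3}$,
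\[
\E f(x)f'(x')\le\sum_U(2/3)^{|U|}\|f^{=U}\|_2\|(f')^{=U}\|_2\le\|T_\rho f\|_2\|T_\rho f'\|_2 .
\]
Apply \eqref{eq:hyper} to the indicators of $A$ and $A'$. The exponent $p=1+\rho^{4\alpha_k}$ satisfies $2/p-1=\tanh(\alpha_k\ln\frac32)\ge\tanh(0.135/\ln k)\ge\gamma_k$.
\end{proof}

\subsection{Few Outcomes}

The last tool bounds the variance of a random vector that takes few values. Its proof uses a standard self-normalized martingale bound; compare \citet{BT08}.

\begin{lemma}\label{lem:few}
Let $Z$ be finite and let $\omega_0,\dots,\omega_t$ be independent. Let $c=c(\omega_0,\dots,\omega_t)\in\{0,1\}^Z$ take at most $e^L$ values. Let $\Delta_j$ be the fraction of coordinates of $c$ that change when $\omega_j$ is replaced by an independent copy. Then $W=|Z|^{-1}\sum_z\E\Var(c_z\mid\omega_0)$ satisfies
\[
W^2\le4L\sum_{j=1}^t\E\Delta_j^2 .
\]
\end{lemma}

\begin{proof}
Inner products and norms refer to the uniform measure on $Z$. Let $\E_j$ denote expectation given $\omega_0,\dots,\omega_j$, and put $D_j=\E_jc-\E_{j-1}c$ and $b_j=\|D_j\|_1$. Then $b_j\le\E_j\Delta_j$. Hence $V=\frac12\sum_{j=1}^t(b_j^2+\E_{j-1}b_j^2)$ satisfies $\E V\le\sum_j\E\Delta_j^2$.

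Fix $g\in\{0,1\}^Z$ and $\lambda>0$. We have $|\langle D_j,g\rangle|\le b_j$, and $e^{y-y^2/2}\le1+y+y^2/2$ for every real $y$. Therefore
\[
\E_{j-1}\exp\big(\lambda\langle D_j,g\rangle-\lambda^2b_j^2/2\big)\le\exp\big(\lambda^2\E_{j-1}b_j^2/2\big).
\]
Iterating gives $\E\exp(\lambda\langle c-\E_0c,g\rangle-\lambda^2V)\le1$. Sum over the possible values $g$ of $c$, and retain only the term $g=c$ inside the expectation. Since $\E\langle c-\E_0c,c\rangle=W$, Jensen's inequality yields $\lambda W-\lambda^2\E V\le L$. Optimizing over $\lambda$ completes the proof.
\end{proof}

\subsection{Summary}

Lemma~\ref{lem:private} limits how often private votes can change an outcome. Lemma~\ref{lem:distant} says that a rare event on one menu is unlikely to recur on a distant menu. If power is widely shared, the occasions on which it is exercised are therefore scattered over many menus, and we will see that this forces the dimension to be large.

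\section{Collective Choice}
\label{sec:main}

\subsection{The Axioms}

Our first theorem needs nothing beyond Definition~\ref{def:rule}. The others use some of the following standard properties.

\begin{itemize}
\item[(PO)] \textbf{Pareto Optimality:} $F_S(x)\in\{x_1,\dots,x_n\}$.
\item[(NE)] \textbf{Neutrality:} $F_{\pi S}(\pi x_1,\dots,\pi x_n)=\pi F_S(x)$ for every permutation $\pi$ of $H$.
\item[(MO)] \textbf{Monotonicity:} If $F_S(x)=y$ and some votes are changed to $y$, the outcome is still $y$.
\item[(AN)] \textbf{Anonymity:} Every $F_S$ is invariant under all permutations of $[n]$.
\item[(WA)] \textbf{Weak Anonymity:} There is a transitive group of permutations of $[n]$ under which every $F_S$ is invariant.
\end{itemize}

NE and MO together imply PO. Indeed, suppose that $y$ wins without a vote, and change all votes for some $y'\ne y$ to $y$. The winner is then $y$ by MO and $y'$ by NE. Also, PO implies $d\ge1$.

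We measure the power of a set of environments in two ways.

\begin{definition}
A set $J\subseteq[n]$ is decisive on $S$ if, for every $y\in S$, we have $F_S(x)=y$ whenever $x_i=y$ for all $i\in J$. The prediction error of $J$ on menus of size $k$ is
\[
\err_k(J)=\E\Big[1-\max_{y\in S}\Prob\big[F_S(x)=y\mid S,\,x_J\big]\Big],
\]
where $S$ is a uniform $k$-subset of $H$ and $x$ is uniform on $S^n$.
\end{definition}

The Collective Intelligence axiom of \citet{Muandet22} forbids a single decisive environment. The next definition forbids polynomially many environments to be in control, or else asks that a large society treat its members equally.

\begin{definition}\label{def:genuine}
A sequence of aggregation rules is genuine if at least one of the following holds.
\begin{enumerate}
\item[(G1)] There are $\delta>0$ and infinitely many $k$ with the following property. For every constant $B$, there are infinitely many $N$ for which all sets $J$ with $|J|\le N^B$ have $\err_k(J)\ge\delta$.
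\item[(G2)] The rules satisfy NE and MO. For every constant $B$, there are infinitely many $N$ for which no set of size at most $N^B$ is decisive on all menus with $B<|S|\le N/2$.
\item[(G3)] The rules satisfy AN and PO, or they satisfy WA and NE. Moreover, $n$ is not bounded by a polynomial in $N$.
\end{enumerate}
\end{definition}

Conditions (G1) and (G2) must involve menus of unbounded size. There are only polynomially many menus of bounded size, so the behavior of the rule on them cannot obstruct learning.

\subsection{Impossibility of Learnable Collective Choice}

Below, $C$ and $c_0$ denote positive absolute constants.

\begin{theorem}\label{thm:junta}
Let $F$ be any aggregation rule, and let $2\le k\le N^{1/3}$ and $1\le m\le N^{k/3}$. There is a set $J$ of at most $m$ environments with
\[
\err_k(J)\le CNd^2\,m^{-1/(16\ln k)} .
\]
\end{theorem}

\begin{theorem}\label{thm:decisive}
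Let $F$ satisfy NE and MO. Let $K$ be an integer with $2\le K\le N^{1/3}$ and $(dK)^{C\ln^2K}\le N^K$. For each $k$ with $K<k\le N/2$, some set of at most $(dK)^{C\ln K}$ environments is decisive on all menus of size $k$.
\end{theorem}

Neither bound depends on $n$. For symmetric rules we obtain an exact criterion.

\begin{theorem}\label{thm:symmetric}
Suppose that a sequence of rules satisfies (a) AN and PO, or (b) WA and NE. It is learnable if and only if $n$ is bounded by a polynomial in $N$. In case (a),
\begin{equation}\label{eq:anonymous}
d\ge c_0\min\big\{(n/N^3)^{1/4},\ 2^{N/96}\big\}.
\end{equation}
\end{theorem}

\begin{corollary}[Kalai's conjecture]\label{cor:kalai}
No genuine sequence of aggregation rules is learnable.
\end{corollary}

More is true when every environment is very weak. The \emph{influence} of $i$ on $F_S$ is the probability that resampling $x_i$ changes $F_S(x)$, where $x$ is uniform on $S^n$.

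\begin{theorem}\label{thm:all}
For every $N$ there are $\tau,\delta>0$ with the following property. If $F$ satisfies NE and all influences are at most $\tau$, then under independent uniform rankings every choice function on $H$ occurs with probability at least $\delta$.
\end{theorem}

\subsection{Proofs}

We begin with Theorem~\ref{thm:decisive}, whose proof parallels the pattern of spreading and contraction.

\subsubsection*{Decisive sets}

Assume NE and MO, fix $2\le K<k\le N/2$, and put $\gamma=\gamma_K$. By NE there is one function $f:[k]^n\to[k]$ that represents $F_S$ for every menu of size $k$ and every labeling of that menu by $[k]$. We distinguish the label $a=K+1$.

\begin{lemma}[Spreading]\label{lem:spread}
If $f(x)\ne a$ for some $x$ with $x_i=a$ for all $i\notin J$, then $J$ is decisive on all menus of size $k$.
\end{lemma}

\begin{proof}
Let $b=f(x)$. By MO, $b$ wins when $J$ votes $b$ and all others vote $a$. By NE, the same holds for every ordered pair of distinct labels. Now suppose that $J$ votes $y$ and that some $y'\ne y$ wins. By MO, $y'$ still wins after all votes outside $J$ are changed to $y'$. This is a contradiction.
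\end{proof}

A \emph{restriction} $\xi$ fixes the votes of some environments to labels in $[K]$. The remaining environments are \emph{free}. For a set $T$ of free environments, let $g_\xi(T)$ be the probability that $a$ wins in the following experiment. The fixed environments follow $\xi$, those in $T$ vote independently and uniformly in $[K]$, and all others vote $a$. By MO, enlarging $T$ cannot increase $g_\xi(T)$.

By Lemma~\ref{lem:spread}, it suffices to find a small $T$ with $g_\emptyset(T)<1$. The next lemma removes one environment from $T$ at a cost that is summable in $|T|$.

\begin{lemma}[Contraction]\label{lem:contract}
Let $T$ be a set of $s\ge1$ free environments, where $2s^2\le(N/(4K^2))^K$. Then some $i\in T$ satisfies
\[
g_\xi(T\setminus\{i\})-g_\xi(T)\le(22d/s)^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Let $A_i\subseteq[K]^T$ be the set of outcomes of the experiment in which $a$ loses, but would win if $i$ voted $a$. By MO, its probability is $p_i=g_\xi(T\setminus\{i\})-g_\xi(T)$. We may assume that every $p_i$ is positive.

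We run the experiment on many menus at once. Put $q=\lfloor N/(2K)\rfloor\ge N/(4K)$, and choose disjoint sets $P_1,\dots,P_K\subseteq H$ of size $q$. Give every element of $P_j$ the label $j$. Choose $k-K$ further hypotheses and label them $K+1,\dots,k$. For $\sigma\in P_1\times\dots\times P_K$, let $S_\sigma$ consist of the entries of $\sigma$ and these further hypotheses.

Construct a random profile as follows. An environment outside $T$ gives negative risks to the hypotheses bearing its prescribed label, and positive risks to the others. An environment in $T$ has independent uniform risks in $[0,1]$ on $\bigcup_jP_j$, and risks above $1$ elsewhere. On each $S_\sigma$, the labels of the votes are distributed as in the experiment. Use the threshold $\theta=1-\eta$, where $\eta^K=1/(2s)$. Only members of $T$ can be deep at a menu $S_\sigma$.

Let $X_i$ be the fraction of $\sigma$ for which $i$ is the only environment deep at $S_\sigma$ and the votes of $T$ on $S_\sigma$ lie in $A_i$. For each $i$ with $X_i>0$, choose one such $\sigma$. In the resulting list, $i$ is private to its own menu, and that menu is critical. Lemma~\ref{lem:private} gives
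\begin{equation}\label{eq:useful}
\sum_{i\in T}\Prob[X_i>0]\le d .
\end{equation}

Depth at a menu is independent of the votes on it, so
\[
\E X_i=\eta^K(1-\eta^K)^{s-1}p_i\ge\eta^Kp_i/2 .
\]
For the second moment, let $\sigma$ and $\sigma'$ agree in $\ell$ coordinates. Environment $i$ is deep at both menus with probability $\eta^{2K-\ell}$. Given this event, the members of $T$ still rank the $2K-\ell$ entries independently and uniformly. The conditional probability that both vote vectors lie in $A_i$ is at most $p_i$. By Lemma~\ref{lem:distant}, it is at most $p_i^{1+\gamma}$ when $\ell\le K/2$.

Independent uniform $\sigma,\sigma'$ agree in $\ell$ coordinates with probability at most $(K/q)^\ell/\ell!$. Put $\beta=K/(q\eta)$, so that $\beta^K\le2s(4K^2/N)^K\le1/s$. Then
\[
\E X_i^2\le\eta^{2K}\Big(p_i^{1+\gamma}\sum_{\ell\le K/2}\frac{\beta^\ell}{\ell!}+p_i\sum_{\ell>K/2}\frac{\beta^\ell}{\ell!}\Big)\le e\,\eta^{2K}p_i\big(p_i^\gamma+s^{-1/2}\big).
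\]
Combining $\Prob[X_i>0]\ge(\E X_i)^2/\E X_i^2$ with \eqref{eq:useful}, we find an $i$ with
\[
p_i\le\frac{4ed}{s}\big(p_i^\gamma+s^{-1/2}\big).
\]
The bracket is at most $2$ and $8e<22$, so $p_i\le22d/s$. Both terms in the bracket are therefore at most $(22d/s)^\gamma$, which proves the lemma.
\end{proof}

Lemma~\ref{lem:contract} applies only to sets of limited size, so we cannot start the contraction from $[n]$. An induction over restrictions avoids ever forming a large set.

\begin{proof}[Proof of Theorem~\ref{thm:decisive}]
Put
\[
D=(22d)^2/\gamma,\qquad m=\lceil(4D)^{1/\gamma}\rceil,\qquad M=\lceil(16mD)^{1/\gamma}\rceil .
\]
Then $m\le(dK)^{O(\ln K)}$ and $m\le M\le(dK)^{O(\ln^2K)}$. If $C$ is large enough, the hypothesis of the theorem forces $N\ge4^6$ and
\[
2(KM+1)^2\le N^{K/6}\le(N/(4K^2))^K .
\]
Thus Lemma~\ref{lem:contract} applies to all non-empty sets of size at most $KM+1$. Contracting such a set to size at most $t$ increases $g_\xi$ by at most $\sum_{s>t}(22d/s)^{1+\gamma}\le Dt^{-\gamma}$. This cost is at most $1/4$ for $t=m$, and at most $1/(16m)$ for $t=M$.

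Let $\Phi(\xi)$ be the minimum of $g_\xi(T)$ over sets $T$ of at most $M$ free environments. For a free environment $i$, let $\xi_j$ extend $\xi$ by fixing the vote of $i$ to $j\in[K]$. Let $T_j$ attain $\Phi(\xi_j)$, and put $T=\{i\}\cup T_1\cup\dots\cup T_K$. Then
\[
g_\xi(T)=\frac1K\sum_jg_{\xi_j}(T\setminus\{i\})\le\frac1K\sum_j\Phi(\xi_j).
\]
Contracting $T$ to size at most $M$ gives
\begin{equation}\label{eq:merge}
\Phi(\xi)\le\frac1K\sum_{j=1}^K\Phi(\xi_j)+\frac1{16m}.
\end{equation}

We claim that $\Phi(\xi)\le1/8$ for every $\xi$, by induction on the number of free environments. If there are none, then $a$ receives no vote and $\Phi(\xi)=0$ by PO. Otherwise \eqref{eq:merge} and the induction hypothesis give $\Phi(\xi)\le1/4$. Contracting a minimizer yields a set $J$ with $|J|\le m$ and $g_\xi(J)\le1/2$. If $J$ is empty, the experiment is deterministic, so $g_\xi(J)=0$ and the claim holds.

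If $J$ is not empty, apply \eqref{eq:merge} successively to its members. For $y$ uniform on $[K]^J$, this gives
\[
\Phi(\xi)\le\E_y\Phi(\xi\cup y)+\frac1{16}.
\]
The quantity $g_{\xi\cup y}(\emptyset)$ lies in $\{0,1\}$ and has mean $g_\xi(J)\le1/2$. When it is zero, so is $\Phi(\xi\cup y)$. In the other case, $\Phi(\xi\cup y)\le1/8$ by induction. Hence $\Phi(\xi)\le\frac12\cdot\frac18+\frac1{16}=\frac18$, as claimed.

Finally, take the empty restriction and contract a minimizer to a set $J$ of size at most $m$. Then $g_\emptyset(J)\le3/8<1$, and $J$ is decisive by Lemma~\ref{lem:spread}.
\end{proof}

\subsubsection*{Arbitrary rules}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
If $d=0$, every $F_S$ is constant and the error is zero. We may therefore assume $d\ge1$ and, by enlarging $C$, that $m\ge72$. Put $u=\lfloor m/72\rfloor$, $v=6u$ and $\gamma=\gamma_k$. Let all risks be independent and uniform on $[0,1]$.

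Let $Z$ be the set of pairs $z=(S,y)$ with $|S|=k$ and $y\in S$. Let $f_z(x)$ be the indicator of $F_S(x)=y$. For $U\subseteq[n]$, let $w(U)$ be the average of $\|f_z^{=U}\|_2^2$ over $Z$. For $B\subseteq[n]$, let $p_z(B)$ be the probability that resampling the votes in $B$ changes $f_z$. Its average over $Z$ is
\[
p(B)=2\sum_{U\cap B\ne\emptyset}w(U).
\]

\emph{Step 1: the total sensitivity is $O(d)$.}
Let $\varphi_S(t)$ be the mean of $p_{(S,y)}(B)$ when $y$ is uniform on $S$ and $B$ contains each environment independently with probability $t$. This function is a non-negative combination of the functions $1-(1-t)^{|U|}$. It is therefore concave, and it vanishes at $0$.

Draw independent uniform $k$-subsets $S_1,\dots,S_u$. Use the threshold $1-\eta$, where $\eta=v^{-1/k}\ge N^{-1/3}\ge k^2/N$. Given the menus, each environment is private to $S_j$ independently, with a probability $\varepsilon_j$ that satisfies
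\[
\frac1v\ \ge\ \varepsilon_j\ \ge\ \frac1v\Big(1-\frac1v\sum_{l\ne j}\eta^{-|S_j\cap S_l|}\Big).
\]
For $l\ne j$,
\[
\E\big[\eta^{-|S_j\cap S_l|}\mid S_j\big]\le\sum_{I\subseteq S_j}\eta^{-|I|}\,\Prob[I\subseteq S_l]\le\Big(1+\frac k{N\eta}\Big)^k\le e .
\]
Hence $\E[v\varepsilon_j\mid S_j]\ge1-e/6\ge1/2$.

Given the menus, the set of environments private to $S_j$ is independent of $x^{S_j}$. So $S_j$ is critical with conditional probability at least $\varphi_{S_j}(\varepsilon_j)\ge v\varepsilon_j\,\varphi_{S_j}(1/v)$. Taking expectations in Lemma~\ref{lem:private} gives $d\ge\frac u2\E_S\varphi_S(1/v)$. Since $1-(1-1/v)^t\ge\min\{t,v\}/(2v)$, we obtain
\begin{equation}\label{eq:total}
\sum_U\min\{|U|,v\}\,w(U)\le12d .
\end{equation}

\emph{Step 2: the choice of $J$.}
Put $I_i=\sum_{U\ni i,\,|U|\le v}w(U)$ and $J=\{i:I_i>d/v\}$. By \eqref{eq:total}, $\sum_iI_i\le12d$, so $|J|\le12v\le m$. Partition the other environments greedily into blocks, closing a block as soon as the sum of its $I_i$ reaches $d/v$. This gives blocks $B_1,\dots,B_t$ with $t\le13v$, each with sum at most $2d/v$. Using \eqref{eq:total} again,
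\[
p(B_j)\le2\sum_{i\in B_j}I_i+2\sum_{|U|>v}w(U)\le28d/v .
\]

\emph{Step 3: the other environments hardly matter.}
Apply Lemma~\ref{lem:few} to $c=(f_z(x^S))_{z=(S,y)\in Z}$, where $\omega_0$ lists the risks of $J$ and $\omega_j$ those of $B_j$. The possible values of $c$ form a class of VC dimension at most $d$, because a shattered subset of $Z$ cannot contain two pairs with the same menu. By the lemma of \citet{Sauer72}, there are at most $(|Z|+1)^d$ such values. We may thus take $L=O(dk\ln N)$.

The number $\E\Delta_j^2$ is the probability that resampling $\omega_j$ changes both $c_z$ and $c_{z'}$, for independent uniform $z=(S,y)$ and $z'=(S',y')$. Each change is an event about the votes, on one menu, of $n+|B_j|$ independent rankings. If $|S\cap S'|\le k/2$, Lemma~\ref{lem:distant} bounds the probability of both changes by $(p_z(B_j)p_{z'}(B_j))^{(1+\gamma)/2}$. Otherwise we bound it by $p_z(B_j)$. For every $S$, the second case has probability at most $(k^2/N)^{k/2}\le N^{-k/6}\le v^{-\gamma}$. By Jensen's inequality,
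\[
\sum_j\E\Delta_j^2\le\sum_jp(B_j)\big(p(B_j)^\gamma+v^{-\gamma}\big)=O(d^2v^{-\gamma}).
\]
Lemma~\ref{lem:few} now gives $W^2=O(d^3k\,v^{-\gamma}\ln N)$.

Every probability vector $(P_y)$ satisfies $1-\max_yP_y\le\sum_yP_y(1-P_y)$. Hence $\err_k(J)\le kW$. The theorem follows because $k^3\le N$ and $v\ge m/24$.
\end{proof}

We record a consequence. Suppose that $d\le N^A$ for all $N$. Put $B_k=32(A+1)\ln k$, and fix any $k\ge2$ with $B_k\le k/3$; all sufficiently large $k$ qualify. For large $N$, Theorem~\ref{thm:junta} provides a set $J$ with
\begin{equation}\label{eq:poly}
|J|\le N^{B_k}\qquad\text{and}\qquad\err_k(J)\le C/N .
\end{equation}

\subsubsection*{Symmetric rules}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
If $n$ is polynomial, the sequence is learnable by \eqref{eq:upper}. We prove the converse in each case.

\emph{Case (a).}
It suffices to prove \eqref{eq:anonymous}. Put $k=\lfloor N/32\rfloor$. We show that $d\ge u$ for every positive integer $u$ with
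\[
128u^3\le2^k\qquad\text{and}\qquad64u^4N^3\le n .
\]
Together with $d\ge1$, this gives \eqref{eq:anonymous}. Put $\varepsilon=1/(8u^2)$ and $w=\varepsilon n/16$. The second condition on $u$ implies $w\ge2k\sqrt{nN}$.

In a set of size $\lfloor N/2\rfloor\ge16k$, a given $k$-subset shares more than $k/2$ points with at most a fraction $2^k16^{-k/2}=2^{-k}$ of all $k$-subsets. A greedy choice therefore gives $2^k$ subsets of size $k$ with pairwise intersections at most $k/2$. Take disjoint sets $H_1,H_2\subseteq H$ of size $\lfloor N/2\rfloor$, and copy each subset into both. We obtain $2^k$ menus $S=S^1\cup S^2$ with $S^1\subseteq H_1$ and $S^2\subseteq H_2$.

By AN, $F_S$ depends only on the tally of the votes. For $z\in\{0,\dots,n\}$, fix a tally $t_S(z)$ that spreads $n-z$ votes over $S^1$ and $z$ votes over $S^2$, each as evenly as possible. By PO, the outcomes at $z=0$ and $z=n$ differ. So there is $z_S<n$ such that $t_S(z_S)$ and $t_S(z_S+1)$ have different outcomes. Call these two tallies the \emph{targets} of $S$.

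Divide $[0,n)$ into $128u^2$ intervals of length $w$. One interval contains $z_S$ for at least $u$ menus, and we take $u$ of them as our list. The parameters $z$ of all their targets lie in an interval $[z_0,z_0+2w]$. Exchanging $H_1$ and $H_2$ replaces $z$ by $n-z$, so we may assume $z_0\le n/2$. Put $n_2=\max\{0,\lfloor z_0-w\rfloor\}$ and $n_1=n-n_2\ge n/2$. Every target parameter $z$ satisfies $z-n_2\le4w$, and also $z-n_2\ge w$ if $n_2>0$.

Let $n_1$ environments have independent uniform risks in $[0,1]$ on $H_1$ and risks above $1$ elsewhere. Let the other $n_2$ have independent uniform risks in $[-1,0]$ on $H_2$ and positive risks elsewhere. Use the threshold $1-\eta$, where $\eta^{k/2}=1/(2u)$. An environment of the first kind is private to a given menu of the list with probability at least $\eta^k(1-u\eta^{k/2})=\varepsilon$.

For each menu $S$ of the list and each $h\in S$, count the votes for $h$ on $S$ cast by environments that are not private to $S$. Let $z$ be either target parameter of $S$. For $h\in S^1$, the count has mean at most
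\[
(1-\varepsilon)n_1/k\le(n_1-8w)/k\le(n-z-4w)/k .
\]
For $h\in S^2$, the count is zero if $n_2=0$, and otherwise it has mean $n_2/k\le(z-w)/k$. By Hoeffding's inequality, a count exceeds its mean by more than $\sqrt{nN}$ with probability at most $e^{-2N}$. There are $2ku<e^{2N}$ counts, so for some profile none does.

Fix such a profile. Since $w/k\ge\sqrt{nN}+1$, every count is at most the corresponding entry of both targets. The private votes can thus be reassigned to complete the tally to either target. All $u$ menus are critical, and Lemma~\ref{lem:private} gives $d\ge u$.

\emph{Case (b).}
Suppose that $d\le N^A$. Take $k$ and $J$ as in \eqref{eq:poly}, with $N$ so large that $\err_k(J)<1/6$. Choose a menu of size $k$ on which $J$ predicts the outcome with error $\delta<1/6$.

Assume that $n>|J|^2$. A uniform element $\pi$ of the transitive group has $\E|J\cap\pi J|=|J|^2/n<1$, so $\pi J$ is disjoint from $J$ for some $\pi$. By WA, $\pi J$ also predicts the outcome with error $\delta$. The two predictions agree with probability at least $1-2\delta$. On the other hand, they are independent. By NE the outcome is uniform, so each prediction takes any given value with probability at most $1/k+\delta$. Hence $1-2\delta\le1/2+\delta$, contradicting $\delta<1/6$. Therefore $n\le N^{2B_k}$ for all large $N$.
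\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kalai}]
Suppose that $d\le N^A$. Then \eqref{eq:poly} contradicts (G1), and Theorem~\ref{thm:symmetric} contradicts (G3). For (G2), fix $K\ge2$ with $K\ge C(A+1)\ln^2K$. Theorem~\ref{thm:decisive} applies for all large $N$. The union of the sets it provides has size at most $N^{1+C(A+1)\ln K}$, and it is decisive on all menus with $K<|S|\le N/2$. This contradicts (G2).
\end{proof}

\subsubsection*{Small influences}

We use the ``It Ain't Over Till It's Over'' theorem \citep[Theorem~4.9]{MOO10} in the following form. Given $k\ge2$ and $\rho,\varepsilon\in(0,1)$, there are $\tau',\delta'>0$ with this property. Let $f:[k]^n\to\{0,1\}$ have mean $1/k$ and all influences at most $\tau'$. Reveal each coordinate of a uniform input independently with probability $\rho$. Then, with probability at least $1-\varepsilon$, the conditional mean of $f$ is at least $\delta'$.

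\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix a choice function $c$. List the menus with at least two elements as $S_1=H,S_2,\dots$, in order of non-increasing size. Let $E_j$ be the event that $\algo_\rp$ agrees with $c$ on $S_1,\dots,S_j$. We show by induction that $\Prob[E_j]\ge\delta_j>0$ whenever the influences are small enough, where all constants depend only on $N$. By NE, we can take $\delta_1=1/N$.

For $j>1$, let $B$ be the set of environments that rank every element of $H\setminus S_j$ ahead of every element of $S_j$. Each environment belongs to $B$ independently with probability $1-\rho=1/\binom N{|S_j|}$, and $B$ is independent of $x^{S_j}$. Reveal $B$ and all rankings, except for the order inside $S_j$ of the members of $B$. No earlier menu is contained in $S_j$, so this determines whether $E_{j-1}$ occurs. The votes of $B$ on $S_j$ remain independent and uniform.

Apply the quoted theorem to the indicator of $F_{S_j}(x)=c(S_j)$, which has mean $1/|S_j|$ by NE, with $\varepsilon=\delta_{j-1}/2$. It gives $\Prob[E_j]\ge\delta'\delta_{j-1}/2=:\delta_j$. Let $\tau$ be the least of the finitely many values $\tau'$, and let $\delta$ be the last $\delta_j$.
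\end{proof}

\subsection{Summary}

Under internal consistency, a decisive set shrinks at no cost until one environment remains. Under learnability, removing one of $s$ environments costs at most $(22d/s)^{1+\gamma}$ in probability. These costs have a small sum as long as $s$ stays above a power of $d$, and that is where the contraction stops.

\section{Possibility of Learnable Collective Choice}
\label{sec:possibility}

The following examples show what remains possible and why the assumptions are there.

\paragraph{Small committees.}
Use plurality among $m$ environments, and break ties in favor of the first of them who votes for a tied leader. This rule satisfies NE and MO and has $d\le mN\log_2N$. On menus with at least two elements, every decisive set has at least $m/2$ members. The polynomial size in Theorem~\ref{thm:decisive} therefore cannot be replaced by a constant.

\paragraph{Richer reports.}
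Borda's rule uses the rankings of rejected hypotheses. It produces only $\exp(O(N^3))$ choice functions for every $n$ \citep[Section~4.5]{KM15}. The conjecture is thus false for aggregation of rankings, and the restriction to aggregation of choices is needed.

\paragraph{Non-monotone rules.}
Let $n\ge3$. Follow environment $1$, unless exactly one environment deviates from an otherwise unanimous vote, in which case follow the deviator. This rule satisfies NE and PO, and only $[n]$ is decisive on menus with at least two elements.

The rule is nevertheless learnable. Put $D_{y,h}=\{i:r_i(h)<r_i(y)\}$, so that the environments not voting for $y$ on $S$ form the set $\bigcup_{h\in S}D_{y,h}$. To specify the choice function, record which sets $D_{y,h}$ are empty, which are singletons, and which singletons coincide. Then record the rankings of their at most $N^2$ members and of environment $1$. This takes $O(N^3\log N)$ bits. Hence MO cannot be dropped from Theorem~\ref{thm:decisive}.

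\paragraph{Forbidden patterns.}
Choose a hypothesis that has more than $90\%$ of the votes if there is one, and otherwise follow environment $1$. This rule satisfies NE and MO, and its decisive sets on menus with at least two elements have at least $n/10$ members. By Corollary~\ref{cor:kalai}, it is not learnable when $n$ is superpolynomial.

Yet for $N\ge4$ it omits a choice function, whatever $n$ is. Identify $H$ with $[N]$, and consider choosing the larger element of each pair and the middle element of each triple. A middle element loses a pair, so it cannot have more than $90\%$ of the votes in its triple. Environment $1$ must then vote $2$ on $\{1,2,3\}$ and $3$ on $\{2,3,4\}$, which is impossible. Our results therefore cannot be obtained by showing that all choice functions occur.

\section{Practical Implications}
\label{sec:implications}

\subsection{Social Choice Theory}

\citet{McGarvey53} showed that majority produces every tournament, and \citet{Saari89} showed that plurality produces every choice function. \citet{Kalai04} extended the first result to neutral monotone rules with small Shapley--Shubik indices. \citet[Corollary~4.2]{KM15} extended the second to rules with PO, NE, MO and WA.

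Theorem~\ref{thm:all} contains that corollary. Indeed, let $f$ be the indicator of $F_S(x)=y$. Under MO, the influence of $i$ on $f$ is at most $2(\E[f\mid x_i=y]-\E f)$. By Bessel's inequality and WA, this is at most $2\sqrt{|S|/n}$. For pairwise comparisons, the idea of deriving indeterminacy from the ``It Ain't Over Till It's Over'' theorem is due to Kalai; see \citet{MOO10}. Theorem~\ref{thm:all} adapts it to all menus.

\citet{Salant07} and \citet{Beigman10} study the learning of pairwise collective preferences. There the dimension is at most $\binom N2$, so polynomial learnability is automatic. \citet{Shelah05} addresses a different question of Kalai, on symmetric classes of choice functions that are closed under aggregation. We assume no closure.

The use of hypercontractivity to discard weak coordinates goes back to \citet{KKL88} and \citet{Friedgut98}. Friedgut's theorem gives a number of relevant coordinates that is exponential in the total influence. Theorem~\ref{thm:junta} gives a polynomial number for fixed $k$ because it also exploits the small number of joint outcomes across menus.

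\subsection{Federated Model Selection}

Suppose that each client reports only its best model from a shortlist, and that the server treats clients equally and returns one of the reported models. Muandet's theorem shows that sharing power costs consistency across shortlists. Inequality \eqref{eq:anonymous} shows that it also costs predictability. An auditor who sees only past shortlists and selections needs, in the worst case, a number of examples that grows as a power of the number of clients until it becomes exponential in $N$. The Borda example shows that collecting rankings removes this obstacle.

\section{Discussion and Conclusion}
\label{sec:conclusion}

We have shown that an aggregation of individual choices can be learnable only if its power is concentrated in polynomially many environments. The concentration is approximate for arbitrary rules, and it takes the form of an exactly decisive set for neutral monotone rules. For the symmetric rules of Theorem~\ref{thm:symmetric}, learnability is equivalent to the society having polynomial size. This proves Kalai's conjecture under each reading in Definition~\ref{def:genuine}.

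Some limitations remain. Theorems~\ref{thm:junta} and~\ref{thm:decisive} give necessary conditions and do not characterize learnable asymmetric rules. We have not optimized the exponents, and we do not know whether their logarithmic dependence on $k$ and $K$ is needed. We also do not know whether WA and PO alone suffice in Theorem~\ref{thm:symmetric}. Finally, learnability here is a worst-case notion, and particular distributions of profiles and menus may be much easier.

\begin{thebibliography}{99}

\bibitem[Arrow(1950)]{Arrow50}
K.~J. Arrow. A difficulty in the concept of social welfare. \emph{Journal of Political Economy}, 58:328--346, 1950.

\bibitem[Beigman(2010)]{Beigman10}
E.~Beigman. Simple games with many effective voters. \emph{Games and Economic Behavior}, 68:15--22, 2010.

\bibitem[Bercu and Touati(2008)]{BT08}
B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18:1848--1869, 2008.

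\bibitem[Diaconis and Saloff-Coste(1996)]{DS96}
P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6:695--750, 1996.

\bibitem[Friedgut(1998)]{Friedgut98}
E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18:27--35, 1998.

\bibitem[Kahn et~al.(1988)]{KKL88}
J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In \emph{Proceedings of FOCS}, pages 68--80, 1988.

\bibitem[Kalai(2001)]{Kalai01}
G.~Kalai. Learnability and rationality of choice. Discussion paper, Center for the Study of Rationality, Hebrew University of Jerusalem, 2001. The conjecture is quoted from the abstract of this version.

\bibitem[Kalai(2003)]{Kalai03}
G.~Kalai. Learnability and rationality of choice. \emph{Journal of Economic Theory}, 113:104--117, 2003.

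\bibitem[Kalai(2004)]{Kalai04}
G.~Kalai. Social indeterminacy. \emph{Econometrica}, 72:1565--1581, 2004.

\bibitem[Kalai and Mossel(2015)]{KM15}
G.~Kalai and E.~Mossel. Sharp thresholds for monotone non-Boolean functions and social choice theory. \emph{Mathematics of Operations Research}, 40:915--925, 2015. Numbering follows arXiv:1011.3566.

\bibitem[McGarvey(1953)]{McGarvey53}
D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.

\bibitem[Mossel et~al.(2010)]{MOO10}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171:295--341, 2010. Numbering follows arXiv:math/0503503.

\bibitem[Muandet(2022)]{Muandet22}
K.~Muandet. (Im)possibility of collective intelligence. arXiv:2206.02786, 2022.

\bibitem[Natarajan(1989)]{Natarajan89}
B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 4:67--97, 1989.

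\bibitem[O'Donnell(2014)]{ODonnell14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Saari(1989)]{Saari89}
D.~G. Saari. A dictionary for voting paradoxes. \emph{Journal of Economic Theory}, 48:443--475, 1989.

\bibitem[Salant(2007)]{Salant07}
Y.~Salant. On the learnability of majority rule. \emph{Journal of Economic Theory}, 135:196--213, 2007.

\bibitem[Sauer(1972)]{Sauer72}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Sen(2017)]{Sen17}
A.~Sen. \emph{Collective Choice and Social Welfare: An Expanded Edition}. Harvard University Press, 2017.

\bibitem[Shelah(2005)]{Shelah05}
S.~Shelah. On the Arrow property. \emph{Advances in Applied Mathematics}, 34:217--251, 2005.

\end{thebibliography}

\end{document}
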